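\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\newtheorem{exm}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sY}{\mathcal{Y}}
\newcommand{\sU}{\mathcal{U}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\dom}{\mathscr{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\begin{document}

\title[Aperiodically sampled Kalman filters]{Time-uniform convergence of aperiodically sampled Kalman filters for systems with unbounded observation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
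We compare, on an unbounded time interval, the Kalman--Bucy estimate of an infinite-dimensional system with the estimate computed from samples of its output. We assume that the Kalman--Bucy error stays bounded in the graph norm of the generator, and that the initial covariance satisfies a compatibility condition. This condition holds for a known initial state and for the steady state filter. Exponential stability, exponential detectability and admissibility are not assumed. In this class periodic sampling can fail completely: for one conservative system the error diverges for every sampling period. We prove that nevertheless, for every system in the class, every $\epsilon\in(0,1)$ and all small $h$, there are deterministic sampling times, spaced between $(1-\epsilon)h$ and $h$ apart, for which the variance of the discrepancy between the two estimates is $O(h^2)$ uniformly in time. An explicit threshold rule gives the same order with a bound on the mean sampling rate. For a known initial state, and in the steady state, we also find the exact asymptotics, as $h\to0$, of the least long time discrepancy attainable at mean sampling rate $1/h$.
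\end{abstract}

\maketitle

\section{Introduction}

A Kalman filter is usually run on sampled data, and it is usually left running for a long time. One would therefore like to know that fast sampling reproduces the continuous-time estimate with an accuracy that does not depend on the running time. The objective of this article is to establish this for infinite-dimensional systems, essentially under the assumption that the continuous-time filter itself has a bounded error in the graph norm. It turns out that the sampling then has to be aperiodic in general.

The systems under consideration are
\begin{equation}\label{eq:system}
\begin{cases}
dz(t)=Az(t)\,dt+B\,du(t),\qquad t\ge0,\\
dy(t)=Cz(t)\,dt+dw(t),\\
z(0)=x,\quad y(0)=0.
\end{cases}
\end{equation}
Here $A$ generates a $C_0$-semigroup on a separable real Hilbert space $\sX$. The noises $u$ and $w$ are Brownian motions in $\sU=\mathbb R^q$ and $\sY=\mathbb R^r$, the initial state $x$ is Gaussian with covariance $P_0$, and these three are independent. The observation operator may be unbounded on $\sX$. We assume throughout that
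\begin{equation}\label{eq:standing}
C\in\sL(\dom(A),\sY),\qquad B\in\sL(\sU,\dom(A)),\qquad x\in\dom(A)\ \text{ a.s.}
\end{equation}

A \emph{schedule} is a deterministic set $\tau=\{t_1<t_2<\dots\}\subset(0,\infty)$ with $t_j\to\infty$. We put $t_0=0$ and $N_\tau(T)=\#(\tau\cap[0,T])$. The two estimates to be compared are
\[
\hat z_\tau(T):=\E\big(z(T)\,\big|\,y(T)\text{ and }y(t_j),\ t_j\le T\big),\qquad
\hat z(T):=\E\big(z(T)\,\big|\,y(s),\ s\le T\big),
\]
and the variance of their discrepancy is
\[
\err_\tau(T):=\E\norm{\hat z_\tau(T)-\hat z(T)}_{\sX}^2.
\]
At $T=t_n$, the first estimate is the output of the discrete-time Kalman filter for the exactly discretized system.

For periodic sampling on a fixed interval $[0,T]$, convergence rates were obtained by Aalto in \cite{A1} for bounded $C$ and in \cite{A2} for unbounded $C$. In the presence of input noise, the bound in the preprint \cite{A2} is at best of first order in the sampling period, requires an admissible $C$, and grows with $T$. The long time behaviour is raised there as an open question, and exponential stability is suggested as a possible additional hypothesis.

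Our hypotheses are that $\E\norm{z(T)-\hat z(T)}_{\dom(A)}^2$ is bounded in $T$ and that $P_0$ satisfies the compatibility condition \eqref{eq:compat}. The latter holds if $P_0=0$ or if the continuous-time filter is in a steady state. The results are as follows.
\begin{itemize}
\item Under these hypotheses, for every $\epsilon\in(0,1)$ and all small $h$ there is a schedule with $t_{j+1}-t_j\in[(1-\epsilon)h,h]$ for $j\ge1$ and $\sup_T\err_\tau(T)=O(h^2)$. The same order is attained by an explicit rule with mean rate at most $(1+\epsilon)/h+O(1)$ (Theorem~\ref{thm:main}).
\item If, in addition, $P_0=0$ or the filter is in a steady state, then the infimum of $\limsup_T\err_\tau(T)$ over all schedules with mean rate at most $1/h$ is $\frac{h^2}{12}\int_0^\infty|k'|^2dt+o(h^2)$. Here $k$ is the impulse response of the steady state filter (Theorem~\ref{thm:sharp}).
\item Neither statement holds for periodic schedules. There is a conservative system satisfying the hypotheses, with bounded $C$ and smooth $B$, for which $\err_{h\mathbb N}(nh)\to\infty$ for \emph{every} $h>0$ (Theorem~\ref{thm:periodic}).
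\end{itemize}

In finite dimensions, the limit of the sampled Riccati equations is studied in \cite{SMG} by Salgado \emph{et al.}, and sufficiently short periods are never pathological, see \cite{KHN} by Kalman \emph{et al.} In infinite dimensions, the infinite horizon theory mostly concerns the dual control problem. Rosen and Wang \cite{RW} prove convergence of the sampled regulator under stabilizability and detectability hypotheses that are uniform in the period. Preservation of exponential stability is treated by Logemann \emph{et al.} in \cite{LRT}. Preservation of polynomial stability is treated by Wakaiki in \cite{Wak}, for Riesz-spectral generators without imaginary eigenvalues. These works use periodic sampling. The idea that irregular sampling suppresses aliasing goes back to Shapiro and Silverman \cite{SS}, and Park and Sahai \cite{PS} use it for finite-dimensional Kalman filters with erasures.

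In Section~\ref{sec:background}, we reduce the problem to a Poincar\'e type inequality for the sampling times. Two constructions of such times are given in Section~\ref{sec:times}, and the convergence results follow in Section~\ref{sec:conv}. Periodic sampling is considered in Section~\ref{sec:periodic}.

\subsection*{Notation and standing assumptions}
Besides \eqref{eq:standing}, we assume that $\E x=0$ and that $u$ and $w$ are standard. The case of general noise covariances, invertible for $w$, reduces to this by rescaling $B$ and $y$. The space $\dom(A)$ carries the graph norm. We write $|\cdot|$ for the Euclidean norm and for the Hilbert--Schmidt norm of an operator from $\sU$ or $\sY$ into $\sX$ or $\sY$. The corresponding $L^2$-norm in time is $\norm{\cdot}_2$. Determinants of operators are Fredholm determinants.

\section{Background}\label{sec:background}

By \cite[Proposition~2.1]{A2}, $x$ is a Gaussian random variable in $\dom(A)$. On that space \eqref{eq:system} has bounded input and observation operators, so the usual Kalman--Bucy theory applies, see \cite{CP} by Curtain and Pritchard. The signal $f(t):=Cz(t)$ is mean square continuous. Put
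\[
\Gamma(s,t):=\E\big(f(s)f(t)^\top\big),\qquad \sigma_t^2:=\E|C(z(t)-\hat z(t))|^2,
\]
and let $\Gamma_T$ be the trace class operator on $L^2(0,T;\sY)$ with kernel $\Gamma$. Duncan's theorem \cite{Dun} states, in this Gaussian setting, that
\begin{equation}\label{eq:duncan}
\log\det(I+\Gamma_T)=\int_0^T\sigma_t^2\,dt .
\end{equation}
Both sides equal twice the mutual information between $f$ and $y$ on $[0,T]$.

Let $\sH\subset L^2(\Omega)$ be the closed span of the linear functionals of $x$, $u$ and $w$. Conditional expectations given values of $y$ are orthogonal projections in $\sH$. The variance of $\int_0^Tv\cdot dy$ is $\ip{(I+\Gamma_T)v,v}$, so these integrals form a closed subspace. Hence $\hat z(T)=\int_0^Tk_T(s)\,dy(s)$, where for each $\xi\in\sX$ the kernel satisfies the Wiener--Hopf equation
\begin{equation}\label{eq:WH}
(I+\Gamma_T)\,k_T(\cdot)^*\xi=\E\big(f(\cdot)\ip{z(T),\xi}\big).
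\end{equation}
Equivalently,
\begin{equation}\label{eq:kernel}
k_T(s)=\E\big((z(T)-\hat z(T))f(s)^\top\big).
\end{equation}

Define $Y(t):\sH\to\sY$ and the trace class operator $\Sigma_t$ on $\sH$ by
\[
Y(t)\zeta:=\E(y(t)\zeta),\qquad \Sigma_t:=\int_0^tY(s)^*Y(s)\,ds .
\]
We call a set $\tau\subset(0,\infty)$ \emph{$\lambda$-resolving} if, for every $T>0$ and $\zeta\in\sH$,
\begin{equation}\label{eq:resolving}
Y(t)\zeta=0\ \text{ for all }t\in\tau\cap[0,T]\quad\Longrightarrow\quad
\int_0^T|Y(t)\zeta|^2dt\le\lambda\norm{\zeta}^2 .
\end{equation}
Adding points preserves this property. If $C=0$, the Poincar\'e inequality shows that every schedule with gaps at most $h$ is $h^2$-resolving. In general, $Y(\cdot)\zeta$ may be a large oscillation that vanishes at all the sampling times, and \eqref{eq:resolving} rules this out.

For $v\in L^2(0,T;\sL(\sY,\sX))$, let $d_T(v)$ be the root mean square distance in $\sX$ between $\int_0^Tv\,dy$ and its conditional expectation given $y(T)$ and $y(t_j)$, $t_j\le T$. Thus $d_T$ is a seminorm and $\err_\tau(T)=d_T(k_T)^2$. A \emph{step function} will mean a function that is constant on each of the intervals into which $\tau$ divides $[0,T]$.

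\begin{lma}\label{lma:basic}
The seminorm $d_T$ vanishes on step functions, and $d_T(v)$ is at least the $L^2$-distance from $v$ to the step functions. If $\tau$ is $\lambda$-resolving and $v\in H^1(0,T)$, then $d_T(v)^2\le\lambda\norm{v'}_2^2$.
\end{lma}

\begin{proof}
The linear functions of the samples are exactly the integrals of step functions against $dy$. Together with $I+\Gamma_T\ge I$, this gives the first two claims.

Let $v_i=v^*e_i$, where $\{e_i\}$ is an orthonormal basis of $\sX$. If $\zeta\in\sH$ is a unit vector orthogonal to the samples, including $y(T)$, then integration by parts and \eqref{eq:resolving} give
\[
\E\Big(\zeta\int_0^Tv_i\cdot dy\Big)=-\int_0^Tv_i'(t)\cdot Y(t)\zeta\,dt\le\sqrt\lambda\,\norm{v_i'}_2 .
\]
Take the supremum over $\zeta$, square, and sum over $i$.
\end{proof}

\section{Construction of the sampling times}\label{sec:times}

\subsection{A threshold rule}

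Fix $h,\lambda>0$. Given $t_1,\dots,t_j$, let $\Pi_j$ be the orthogonal projection of $\sH$ onto $\bigcap_{i\le j}\ker Y(t_i)$, with $\Pi_0=I$. For $t\ge t_j$ put
\[
D_j(t):=I-\lambda^{-1}\Pi_j\Sigma_t\Pi_j,\qquad V_j(t):=Y(t)\Pi_jD_j(t)^{-1}\Pi_jY(t)^* .
\]
The $r\times r$ matrix $V_j(t)$ is an inflated prediction covariance of $y(t)$. The next sample is taken when its largest eigenvalue reaches $h$:
\begin{equation}\label{eq:rule}
t_{j+1}:=\min\{t>t_j:\ \norm{V_j(t)}=h\}.
\end{equation}
Triggering by the ordinary prediction variance is studied by Trimpe and D'Andrea in \cite{TD}. The factor $D_j^{-1}$ is a barrier in the spirit of Batson \emph{et al.} \cite{BSS}. Both a randomized online barrier method and a count of samples by determinants appear in \cite{CMP} by Cohen \emph{et al.}

\begin{thm}\label{thm:rule}
For every system satisfying the standing assumptions and all $h,\lambda>0$, the rule \eqref{eq:rule} defines a $\lambda$-resolving schedule with $t_{j+1}-t_j\le h$ and
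\[
N_\tau(T)\le\Big(\frac1h+\frac{rh}\lambda\Big)T+\int_0^T\sigma_t^2\,dt\qquad\text{for all }T>0 .
\]
\end{thm}

\noindent Thus the dynamics enter this bound only through the mutual information.

\begin{proof}
Suppose that $t_j$ has been defined and that $D_j(t_j)$ is positive definite, as is the case for $j=0$. The matrix $U_j(t):=Y(t)\Pi_jY(t)^*$ is the covariance of $y(t)$ given the first $j$ samples. The prediction error contains the independent term $w(t)-w(t_j)$. Since $D_j\le I$, we get
\begin{equation}\label{eq:VU}
V_j(t)\ge U_j(t)\ge(t-t_j)I
\end{equation}
as long as $D_j(t)$ is positive definite. We have $V_j(t_j)=0$, and while $\norm{V_j(t)}\le h$,
\begin{equation}\label{eq:drift}
\frac d{dt}\log\det D_j(t)=-\frac{\tr V_j(t)}\lambda\ge-\frac{rh}\lambda .
\end{equation}
An operator $0\le D\le I$ satisfies $D\ge(\det D)I$. Hence $D_j$ stays positive definite until the threshold is reached, and by \eqref{eq:VU} this happens after a time $\Delta_j:=t_{j+1}-t_j\in(0,h]$.

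Write $U_j$ and $V_j$ for the values at $t_{j+1}$. The map $F:=\Pi_jY(t_{j+1})^*U_j^{-1/2}$ is an isometry of $\sY$ onto the range of $\Pi_j-\Pi_{j+1}$. The operator $D_{j+1}(t_{j+1})$ is the identity on this range, and on the orthogonal complement it is the compression of $D_j(t_{j+1})$. So it is positive definite, and the induction continues. Moreover, the Schur complement formula gives
\[
\frac{\det D_{j+1}(t_{j+1})}{\det D_j(t_{j+1})}=\det\big(F^*D_j(t_{j+1})^{-1}F\big)=\frac{\det V_j}{\det U_j}.
\]
Combining this with \eqref{eq:drift}, $D_0(0)=I$ and $\det D_n(t_n)\le1$ yields
\begin{equation}\label{eq:count}
\sum_{j<n}\log\det\frac{V_j}{\Delta_j}\le\frac{rh\,t_n}\lambda+\sum_{j<n}\log\det\frac{U_j}{\Delta_j}.
\end{equation}
The eigenvalues of $V_j/\Delta_j$ are at least $1$, and one of them is $h/\Delta_j$. As $\log(h/\Delta_j)\ge1-\Delta_j/h$, the left side of \eqref{eq:count} is at least $n-t_n/h$.

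The last sum in \eqref{eq:count} is the logarithm of the determinant of the joint covariance of the increments $\Delta_j^{-1/2}(y(t_{j+1})-y(t_j))$, $j<n$. This covariance is a compression of $I+\Gamma_{t_n}$, so by \eqref{eq:duncan} the sum is at most $\int_0^{t_n}\sigma_t^2dt$. This proves the bound for $N_\tau$, and in particular $t_n\to\infty$. Finally, for $t_j\le T<t_{j+1}$, the positivity of $D_j(T)$ gives \eqref{eq:resolving}.
\end{proof}

\begin{rmk}
The rule can be computed off-line from a Riccati equation, although we shall not use this. Let $\mathcal A$ and $\mathcal Q$ be the generator and the noise covariance of the process $(z,y)$, and let $H(z,y)=y$. Then $V_j=H\mathcal PH^*$, where $\mathcal P$ starts from the covariance of $(x,0)$ and is a mild solution of
\[
\dot{\mathcal P}=\mathcal{AP}+\mathcal{PA}^*+\mathcal Q+\lambda^{-1}\mathcal PH^*H\mathcal P
\]
between samples. At a sample, $\mathcal P$ is replaced by $\mathcal P-\mathcal PH^*(H\mathcal PH^*)^{-1}H\mathcal P$.
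\end{rmk}

\subsection{Separated sampling times}

Theorem~\ref{thm:rule} bounds the mean sampling rate, but it does not exclude bursts of samples. To exclude them, we use the solution of the Kadison--Singer problem by Marcus \emph{et al.} \cite{MSS}, in the following form due to Bownik \cite[Theorem~1.5]{Bow}.

\begin{prop}\label{prop:selector}
Let $\{T_i\}$ be a finite family of positive trace class operators on a separable Hilbert space, with $\sum_iT_i\le I$ and $\tr T_i\le\eta$. For any partition of the indices into pairs, there is a set $\mathcal J$ containing one index from each pair such that
\[
\Big\|\sum_{i\in\mathcal J}T_i-\frac12\sum_iT_i\Big\|\le2\sqrt\eta+\eta .
\]
\end{prop}

Repeated halving is an established way of discretizing frames, see \cite{NOU} by Nitzan \emph{et al.}, \cite{FS} by Freeman and Speegle, and \cite{Bow}. Applied directly to $\Sigma_T$, it would give a set that depends on $T$. We apply it instead to a Volterra operator, whose approximation survives truncation to any $[0,T]$. The trace in the next theorem is a continuous version of the online ridge leverage score of \cite{CMP}.

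\begin{thm}\label{thm:separated}
Let $\mu>0$ and $S_t:=(\mu I+\Sigma_t)^{-1}$. Assume that
\[
\tr\big(Y(t)S_tY(t)^*\big)\le\ell\qquad\text{for all }t\ge0 .
\]
Then there is a $9\mu$-resolving set whose points are at least $2^{-17}/\ell$ apart.
\end{thm}

\begin{proof}
Write $L^2=L^2(0,\infty;\sY)$. Define $a(t):\sY\to L^2$ and $b(t):L^2\oplus\sH\to\sY$ by
\[
(a(t)\xi)(s):=\mathbf 1_{s>t}\,Y(s)S_sY(t)^*\xi,\qquad b(t)(g,\zeta):=Y(t)S_tm_t,
\]
where $m_t:=\sqrt\mu\,\zeta+\int_0^tY(s)^*g(s)\,ds$. Both are norm continuous in $t$. From $\dot S=-SY^*YS$ we get
\begin{equation}\label{eq:S}
\int_t^\infty S_sY(s)^*Y(s)S_s\,ds\le S_t ,
\end{equation}
and hence $a(t)^*a(t)\le Y(t)S_tY(t)^*=b(t)b(t)^*$.

For $\varphi(t):=b(t)(g,\zeta)$ we have
\[
\frac d{dt}\ip{S_tm_t,m_t}=2g\cdot\varphi-|\varphi|^2\le2|g|^2-\tfrac12|\varphi|^2,
\]
so that $\norm\varphi_2^2\le4\norm g_2^2+2\norm\zeta^2$. Thus $\int b^*b\,dt\le4I$. When $\zeta=0$ and $g$ has compact support, $\varphi=\int a(t)g(t)\,dt$, so also $\int aa^*dt\le4I$. Consequently, the positive operators
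\[
\Theta(t):=\frac1{16}\begin{bmatrix}a(t)\\ b(t)^*\end{bmatrix}\begin{bmatrix}a(t)^*&b(t)\end{bmatrix}
\]
satisfy $\int_0^\infty\Theta\,dt\le\frac12I$ and $\tr\Theta(t)\le\ell/8$.

Let $d:=2^{-16}/\ell$ and let $n$ be even. Approximate $\int_0^{nd}\Theta\,dt$ by the midpoint sum with cells of length $2^{-K}d$. Given a sum with one point in each cell of length $\rho$, all with weight $\rho$, merge the cells in adjacent pairs. Select one point from each pair by Proposition~\ref{prop:selector}, and double the weights. Provided that the old sum is at most $I$, it changes by at most $6\sqrt{\rho\ell/8}$ in norm.

After $K$ steps there is one point in each cell of length $d$. Now pair any two points that are less than $d/2$ apart. No point has two such partners, because its two neighbours are at least $d$ apart. Pair the remaining points arbitrarily and select once more. This leaves a $d/2$-separated set $\tau_n$ with weights $2d$. The changes add up to at most
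\[
6\sqrt{d\ell/8}\,\sum_{i\ge0}2^{-i/2}<7.3\sqrt{d\ell}.
\]
For large $K$, every sum in the process is therefore within $8\sqrt{d\ell}=1/32$ of the integral. In particular it is at most $I$, as required.

Let $\mathbf 1_T$ denote truncation to $[0,T]$ in $L^2$. The function $t\mapsto\mathbf 1_Ta(t)b(t)$ is norm continuous and vanishes for $t\ge T$. The off-diagonal block of $\Theta$ thus gives
\begin{equation}\label{eq:quadrature}
\Big\|\int_0^T\mathbf 1_Ta(t)b(t)\,dt-2d\sum_{t\in\tau\cap[0,T]}\mathbf 1_Ta(t)b(t)\Big\|\le\frac12
\end{equation}
for $\tau=\tau_n$ and all $T\le nd$. Along a subsequence, the $j$th point of $\tau_n$ converges in $[0,\infty]$ for every $j$. The finite limits form a $d/2$-separated set $\tau$ satisfying \eqref{eq:quadrature} for all $T$. A point at $0$ may be discarded, since $Y(0)=0$.

Finally, suppose that $Y(t)\zeta=0$ on $\tau\cap[0,T]$, and let $g:=\mathbf 1_TY(\cdot)\zeta$. For $t\le T$,
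\[
b(t)(g,\sqrt\mu\,\zeta)=Y(t)S_t(\mu I+\Sigma_t)\zeta=g(t).
\]
Apply the operator in \eqref{eq:quadrature} to $(g,\sqrt\mu\,\zeta)$. The sum vanishes, and the integral is the function
\[
s\mapsto Y(s)S_s\Sigma_s\zeta=g(s)-\mu Y(s)S_s\zeta,\qquad s\le T .
\]
By \eqref{eq:S} with $t=0$, the last term has $L^2$-norm at most $\sqrt\mu\norm\zeta$. Therefore
\[
\norm g_2\le\sqrt\mu\norm\zeta+\tfrac12\big(\norm g_2+\sqrt\mu\norm\zeta\big),
\]
that is, $\norm g_2^2\le9\mu\norm\zeta^2$.
\end{proof}

\section{Convergence results uniform in time}\label{sec:conv}

In this section we make the following assumptions.
\begin{itemize}
\item[(i)] $p:=\sup_{T\ge0}\E\norm{z(T)-\hat z(T)}_{\dom(A)}^2<\infty$.
\item[(ii)] There is $\kappa\ge0$ such that for all $\xi\in\dom(A^*)$,
\begin{equation}\label{eq:compat}
\big|2\ip{P_0\xi,A^*\xi}+|B^*\xi|^2\big|\le\kappa\big(\ip{P_0\xi,\xi}+|B^*\xi|^2\big).
\end{equation}
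\end{itemize}
Inner products and adjoints refer to $\sX$. By (i), $\sigma:=\sup_t\sigma_t$ is finite.

Assumption (ii) holds with $\kappa=1$ if $P_0=0$, or more generally if the law of $x$ is invariant under $e^{At}$. It also holds if $P_0$ is \emph{stationary}, by which we mean that the Kalman--Bucy error covariance is constant in time. Indeed, by the algebraic Riccati equation the left side of \eqref{eq:compat} is then $|\E(f(0)\ip{x,\xi})|^2\le\sigma^2\ip{P_0\xi,\xi}$.

\subsection{Regularity of the filter kernel}

To use Lemma~\ref{lma:basic}, we need a bound for $k_T'$ that is independent of $T$. We obtain it by differentiating \eqref{eq:WH} along the diagonal, a device familiar from the Chandrasekhar equations, see \cite{Kai} by Kailath.

\begin{lma}\label{lma:kernel}
Assume {\rm(i)} and {\rm(ii)}, and put $\alpha:=\kappa^2(1+\sigma^2)$. Then for every $T>0$ we have $k_T\in H^1(0,T;\sL(\sY,\sX))$ and
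\begin{equation}\label{eq:M}
\norm{k_T'}_2^2\le M:=2p\,(1+4\sigma^4+\alpha+2\alpha^2)+2\alpha|B|^2 .
\end{equation}
\end{lma}

\begin{proof}
Let $W:=[P_0^{1/2},B]:\sX\oplus\sU\to\sX$. It is bounded into $\dom(A)$, because $\norm{P_0^{1/2}A^*\xi}^2=\E\ip{Ax,\xi}^2$ for $\xi\in\dom(A^*)$. By (ii), there is a self-adjoint $J$ with $\norm J\le\kappa$ and
\[
2\ip{P_0\xi,A^*\xi}+|B^*\xi|^2=\ip{JW^*\xi,W^*\xi},\qquad\xi\in\dom(A^*).
\]
If $\varphi$ and $\psi$ are functionals given by vectors of $\dom(A^*)$, differentiating the covariance of the mild solution gives
\begin{equation}\label{eq:diag}
\frac d{d\theta}\,\E\big(\varphi z(s+\theta)\;\psi z(t+\theta)\big)=(\varphi e^{A(s+\theta)}W)\,J\,(\psi e^{A(t+\theta)}W)^* .
\end{equation}
In integrated form, this extends by density to all $\varphi,\psi\in\dom(A)'$.

Put $O(s)=[O_1(s),O_2(s)]:=Ce^{As}W$, and regard $O$ also as an operator into $L^2(0,T;\sY)$. Then $(\partial_s+\partial_t)\Gamma(s,t)=O(s)JO(t)^*$. For $v\in H^1(0,T;\sY)$, integration by parts in the sense of distributions gives
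\begin{equation}\label{eq:commute}
(\Gamma_Tv)'=\Gamma_Tv'-\Gamma(\cdot,T)v(T)+\Gamma(\cdot,0)v(0)+OJO^*v .
\end{equation}
So $\Gamma_T$ is compact on $H^1$, and the injective operator $I+\Gamma_T$ is invertible there.

Fix $\xi\in\sX$. Let $k:=k_T^*\xi$, and let $\gamma(s)$ be the right side of \eqref{eq:WH}. For $s<T$, the derivative of $\gamma(s)$ with respect to $T$ is $\E(f(s)\ip{Az(T),\xi})$. Hence \eqref{eq:diag} gives
\begin{equation}\label{eq:gamma}
\gamma'(s)=-\E\big(f(s)\ip{Az(T),\xi}\big)+O(s)JW^*e^{A^*T}\xi .
\end{equation}
In particular $\gamma\in H^1$, and so $k\in H^1$. Define
\begin{gather*}
e:=\ip{z(T)-\hat z(T),\xi},\qquad e_A:=\ip{A(z(T)-\hat z(T)),\xi},\\
\eta:=\ip{Az(T),\xi}-k(T)\cdot f(T)+k(0)\cdot f(0)+\int_0^Tk'\cdot dy,\\
\chi=(\chi_1,\chi_2):=W^*e^{A^*T}\xi-O^*k .
\end{gather*}
The part of $\eta$ that depends on $w$ is $\int k'\cdot dw$. Thus $\norm{k'}_2\le\norm\eta$, and it suffices to bound $\eta$.

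Let $\hat\eta$ be the conditional expectation of $\eta$ given $y(s)$, $s\le T$. Since $e$ is orthogonal to the output, \eqref{eq:kernel} gives $|k(s)|\le\sigma\norm e$. Therefore
\begin{equation}\label{eq:eta1}
\norm{\eta-\hat\eta}\le\norm{e_A}+2\sigma^2\norm e .
\end{equation}
Differentiating \eqref{eq:WH} by means of \eqref{eq:commute} and \eqref{eq:gamma} shows that
\[
\E\Big(\eta\int_0^Tv\cdot dy\Big)=\ip{v,OJ\chi}\qquad\text{for all }v\in L^2(0,T;\sY).
\]
Hence $\norm{\hat\eta}=\norm{(I+\Gamma_T)^{-1/2}OJ\chi}$.

Now $\Gamma_T=O_1O_1^*+\Gamma_T^0$, where $\Gamma_T^0$ corresponds to $P_0=0$. This gives $\norm{(I+\Gamma_T)^{-1/2}O_1}\le1$. The compression of $\Gamma^0_{T+\theta}$ to $L^2(\theta,T+\theta;\sY)$ is, after a shift, equal to $\Gamma_T^0+\theta O_2O_2^*+o(\theta)$ in trace norm. It follows that
\[
\tr\big(O_2^*(I+\Gamma_T^0)^{-1}O_2\big)\le\frac d{dT}\log\det(I+\Gamma_T^0)\le\sigma^2 .
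\]
The last step uses \eqref{eq:duncan} and the fact that knowing $x$ can only decrease the filtering error. As $\Gamma_T\ge\Gamma_T^0$, we conclude that
\begin{equation}\label{eq:eta2}
\norm{\hat\eta}^2\le\alpha\norm\chi^2 .
\end{equation}

It remains to bound $\chi$. The part of $e$ that depends on $x$ has variance $\norm{\chi_1}^2$, so $\norm{\chi_1}\le\norm e$. The part that depends on $u$ is $\int_0^T\beta\cdot du$, where
\[
\beta(s)=(e^{A(T-s)}B)^*\xi-\int_0^{T-s}O_2(t)^*k(s+t)\,dt .
\]
Here $\beta(0)=\chi_2$ and $\beta(T)=B^*\xi$. Differentiating this formula shows that the part of $\eta$ that depends on $u$ is $-\int_0^T\beta'\cdot du$. Thus
\begin{equation}\label{eq:chi}
|\chi_2|^2\le|B^*\xi|^2+2\norm\beta_2\norm{\beta'}_2\le|B^*\xi|^2+2\norm e\norm\eta .
\end{equation}
Combine \eqref{eq:eta1}--\eqref{eq:chi} and use $2\alpha\norm e\norm\eta\le\frac12\norm\eta^2+2\alpha^2\norm e^2$. This yields
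\[
\norm\eta^2\le2(1+4\sigma^4)\big(\norm e^2+\norm{e_A}^2\big)+(2\alpha+4\alpha^2)\norm e^2+2\alpha|B^*\xi|^2 .
\]
Summing over $\xi$ in an orthonormal basis gives \eqref{eq:M}.
\end{proof}

The next lemma verifies the hypothesis of Theorem~\ref{thm:separated}.

\begin{lma}\label{lma:leverage}
Assume {\rm(i)} and {\rm(ii)}. For all sufficiently small $\delta>0$,
\[
\sup_{t\ge0}\,\tr\big(Y(t)(\delta^2I+\Sigma_t)^{-1}Y(t)^*\big)\le2r/\delta .
\]
\end{lma}

\begin{proof}
Denote the trace by $\ell(t)$. By the formula for regularized least squares, $\delta^2\ell(t)$ is the minimum of $\E|y(t)-\int_0^t\varphi(s)y(s)\,ds|^2+\delta^2\norm\varphi_2^2$ over matrix functions $\varphi$. Taking $\varphi=v'$ gives
\begin{equation}\label{eq:ridge}
\delta^2\ell(t)\le\E\Big|\int_0^tv\,dy\Big|^2+\delta^2\norm{v'}_2^2
\end{equation}
for any $v\in H^1(0,t;\sL(\sY))$ with $v(t)=I$. All $O$-terms below are uniform in $t$. If $t\le\delta$, the choice $v=I$ makes the right side at most $r\delta+O(\delta^2)$.

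Let $T:=t-\delta>0$, and put
\[
C_1:=C\int_0^\delta\frac\theta\delta\,e^{A\theta}d\theta,\qquad C_2:=C\int_0^\delta\Big(1-\frac\theta\delta\Big)e^{A\theta}d\theta .
\]
These operators have norm $O(\delta)$ on $\dom(A)$. They have norm $O(1)$ on $\sX$, as one sees by applying $A$ to the integrals and integrating by parts. By \eqref{eq:kernel}, $k_T(T)$ maps into $\dom(A)$ with norm at most $\sigma\sqrt p$. So for small $\delta$, the matrix equation $Z=-(C_1+ZC_2)k_T(T)$ has a solution $Z=O(\delta)$. Define
\[
v(s):=-(C_1+ZC_2)k_T(s),\quad s\le T,\qquad
v(T+\theta):=\frac\theta\delta I+\Big(1-\frac\theta\delta\Big)Z,\quad0\le\theta\le\delta .
\]
Then $v$ is continuous, and $\norm{v'}_2^2=r/\delta+O(1)$ by Lemma~\ref{lma:kernel}. Furthermore,
\[
\int_0^tv\,dy=(C_1+ZC_2)(z(T)-\hat z(T))+\int_T^tv\,dw+\int_T^tv(s)C\!\int_T^se^{A(s-\theta)}B\,du(\theta)\,ds .
\]
The three terms are independent, with mean squares $O(\delta^2)$, $r\delta/3+O(\delta^2)$ and $O(\delta^3)$. Hence \eqref{eq:ridge} gives $\delta^2\ell(t)\le\frac43r\delta+O(\delta^2)$.
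\end{proof}

\subsection{The uniform bound}

We can now prove the main result.

\begin{thm}\label{thm:main}
Assume {\rm(i)} and {\rm(ii)}. Let $M$ be given by \eqref{eq:M} and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] For every $h>0$, the rule \eqref{eq:rule} with $\lambda=rh^2/\epsilon$ gives a schedule with gaps at most $h$ such that, for all $T>0$,
\[
N_\tau(T)\le\Big(\frac{1+\epsilon}h+\sigma^2\Big)T\qquad\text{and}\qquad\err_\tau(T)\le\frac{rM}\epsilon\,h^2 .
\]
\item[(b)] There are an absolute constant $c$ and a system dependent $h_0>0$ such that for every $h\le\epsilon h_0$ there is a schedule with $t_1\le h$,
\[
(1-\epsilon)h\le t_{j+1}-t_j\le h\quad(j\ge1),\qquad\text{and}\qquad\sup_{T>0}\err_\tau(T)\le\frac{c\,r^2M}{\epsilon^2}\,h^2 .
\]
\end{itemize}
\end{thm}

\begin{proof}
By Lemmas~\ref{lma:basic} and \ref{lma:kernel}, every $\lambda$-resolving schedule satisfies $\err_\tau(T)\le M\lambda$ for all $T$. So (a) follows from Theorem~\ref{thm:rule}.

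For (b), let $\delta:=2^{18}rh/\epsilon$, and choose $h_0$ so that Lemma~\ref{lma:leverage} applies. Theorem~\ref{thm:separated} gives a $9\delta^2$-resolving set whose points are at least $h/\epsilon$ apart. Divide each interval between consecutive points, of length $L$ say, into $\lceil L/h\rceil$ equal parts. Their length is at most $h$ and at least $h/(1+h/L)\ge(1-\epsilon)h$. Before the first point, and after the last one if there is one, add points with spacing $h$. The resulting schedule is still $9\delta^2$-resolving, which proves (b) with $c=9\cdot2^{36}$.
\end{proof}

\subsection{The optimal constant}

Assume (i), and let $P_0$ be either stationary or zero. Then (ii) holds. In the first case put $P:=P_0$. In the second case, the error covariance $P(T)$ is nondecreasing, because the Riccati flow preserves order. By (i), it converges in the trace norm of $\dom(A)$ to a limit $P$. This limit is stationary, since the flow depends continuously on its initial value.

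Let $K\in\sL(\sY,\dom(A))$ be the Kalman gain corresponding to $P$, and let
\[
k(t):=e^{(A-KC)t}K,\qquad M_\infty:=\int_0^\infty|k'(t)|^2dt,
\]
where the semigroup acts on $\dom(A)$. If the initial covariance is $P$, then $k_T(s)=k(T-s)$. The part of the filtering error that depends on $w$ is then $-\int_0^Tk(T-s)\,dw(s)$, so $k$ is square integrable on $(0,\infty)$ in the norm of $\dom(A)$. As a function with values in $\sL(\sY,\sX)$, it is continuously differentiable, with $k'=(A-KC)k$. Therefore $k\in H^1(0,\infty)$ and $Ck\in L^2(0,\infty)$.

\begin{thm}\label{thm:sharp}
Assume {\rm(i)}, and let $P_0$ be zero or stationary. Define
\[
\mathcal E(h):=\inf\Big\{\limsup_{T\to\infty}\err_\tau(T):\ \limsup_{T\to\infty}\frac{N_\tau(T)}T\le\frac1h\Big\}.
\]
Then
\[
\lim_{h\to0}\frac{\mathcal E(h)}{h^2}=\frac{M_\infty}{12}.
\]
Moreover, for each fixed $\epsilon$, both families of schedules constructed in Theorem~\ref{thm:main} satisfy
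\begin{equation}\label{eq:upper}
\limsup_{T\to\infty}\err_\tau(T)\le\Big(\frac{M_\infty}{12}+o(1)\Big)h^2,\qquad h\to0 .
\end{equation}
\end{thm}

\noindent The factor $1/12$ is familiar from sampling designs on a bounded interval, see \cite{SY} by Sacks and Ylvisaker. Note that the large constants of Theorem~\ref{thm:main} do not appear in the leading term.

\begin{proof}
For a function $v$ on $[0,\infty)$, write $d_T[v]:=d_T(v(T-\cdot))$. If $P_0=P$, then $\err_\tau(T)=d_T[k]^2$. If $P_0=0$, the mean square of any linear expression in $x,u,w$ is at most its value for $P_0=P$. In particular,
\[
\E\Big\|\hat z(T)-\int_0^Tk(T-s)\,dy(s)\Big\|_{\sX}^2\le\tr_{\sX}(P-P(T))\to0 .
\]
In both cases, $\limsup_T\err_\tau(T)=\limsup_Td_T[k]^2$ for every schedule.

\emph{Upper bound.} The schedules of Theorem~\ref{thm:main} have gaps at most $h$ and are $L^2h^2$-resolving, with $L$ independent of $h$. Let $v$ be smooth on $[0,\infty)$ and supported in $[0,T_0]$. Let $h\le1$ and $T>T_0+1$. Define $\rho$ by subtracting from $v$ its mean on each of the intervals into which the points $T-t_j$ divide $[0,T]$, and extend $\rho$ by zero to $\mathbb R$. Then $d_T[v]=d_T[\rho]$. Taylor's formula gives, uniformly in $T$,
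\[
\norm\rho_2^2\le\frac{h^2}{12}\norm{v'}_2^2+O(h^3),\qquad\norm\rho_{L^1}=O(h),
\]
and the total variation $\operatorname{TV}(\rho)$ is $O(1)$.

Put $G:=Ck$ and $d\nu(t):=dy(t)-\big(\int_0^tG(t-s)\,dy(s)\big)dt$. By the stochastic Fubini theorem,
\[
\int_0^T\rho(T-t)\,dy(t)=\int_0^T\rho(T-t)\,d\nu(t)+\int_0^T(\rho*G)(T-s)\,dy(s).
\]
For $P_0=P$, the process $\nu$ is the innovation, which is a standard Brownian motion. So in both cases the first term on the right has mean square at most $\norm\rho_2^2$. Applying Lemma~\ref{lma:basic} to the second term gives
\[
d_T[v]\le\norm\rho_2+Lh\norm{(\rho*G)'}_2 .
\]
For any $G_1\in C_c^\infty(0,\infty)$, Young's inequality yields
\[
\norm{(\rho*G)'}_2\le\operatorname{TV}(\rho)\norm{G-G_1}_2+\norm\rho_{L^1}\norm{G_1'}_2 .
\]
Hence $\norm{(\rho*G)'}_2\to0$ as $h\to0$, uniformly in $T$. Using Lemma~\ref{lma:basic} also for $k-v$, we obtain
\[
\limsup_{h\to0}\,h^{-1}\limsup_{T\to\infty}d_T[k]\le\frac{\norm{v'}_2}{\sqrt{12}}+L\norm{k'-v'}_2 .
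\]
Letting $v\to k$ in $H^1$ proves \eqref{eq:upper}.

The schedule of Theorem~\ref{thm:main}(a), with $(1+2\epsilon)h$ in place of $h$, has mean rate at most $1/h$ when $h$ is small. Since $\epsilon$ is arbitrary, $\limsup_{h\to0}\mathcal E(h)/h^2\le M_\infty/12$.

\emph{Lower bound.} Let $\tau$ have mean rate at most $1/h$. Adding the multiples of $\sqrt h$ to $\tau$ can only decrease $d_T$. We may thus assume that the gaps $\Delta_j=t_{j+1}-t_j$ are at most $\sqrt h$ and that $\limsup_nn/t_n\le h^{-1}+h^{-1/2}$. By Lemma~\ref{lma:basic},
\[
d_T[k]^2\ge\Phi(T):=\sum_{t_{j+1}\le T}\frac1{2\Delta_j}\int_{t_j}^{t_{j+1}}\!\!\int_{t_j}^{t_{j+1}}|k(T-s)-k(T-s')|^2ds\,ds' .
\]
Fix $T_0$. Since $k$ is continuously differentiable, the integral of the $j$th term over $T\in[t_{j+1},t_{j+1}+T_0]$ is at least $m_h\Delta_j^3$. Here $m_h\ge0$ is independent of $j$ and $\tau$, and $m_h\to\frac1{12}\int_0^{T_0}|k'|^2dt$ as $h\to0$. By convexity,
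\[
\int_0^{t_n+T_0}\Phi(T)\,dT\ge m_h\sum_{j<n}\Delta_j^3\ge m_h\frac{t_n^3}{n^2}.
\]
Dividing by $t_n+T_0$ gives $\limsup_Td_T[k]^2\ge m_h(h^{-1}+h^{-1/2})^{-2}$. Take the infimum over $\tau$, divide by $h^2$, and let first $h\to0$ and then $T_0\to\infty$.
\end{proof}

\section{Failure of periodic sampling}\label{sec:periodic}

Let $q=r=1$. Suppose that the complexification of $\sX$ has an orthonormal basis $\{\phi_j\}_{j\in\mathbb Z\setminus\{0\}}$ with $\phi_{-j}=\overline{\phi_j}$, and that
\begin{equation}\label{eq:modal}
A\phi_j=i\omega_j\phi_j,\qquad C\phi_j=c_j,\qquad B=\sum_jp_jc_j\phi_j .
\end{equation}
Here $1\le\omega_1<\omega_2<\dots\to\infty$, $\omega_{-j}=-\omega_j$, and $p_j,c_j>0$ are even in $j$. With $g_j:=p_jc_j^2$, assume that
\begin{equation}\label{eq:modal2}
\sum_jp_j\omega_j^2<\infty,\quad\sum_j\frac{c_j^2}{\omega_j^2}<\infty,\quad\sup_jg_j\le1,\quad\sup_j\sum_{l\ne j}\frac{g_l}{|\omega_l-\omega_j|}\le1 .
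\end{equation}
Then $B$ and $C$ satisfy \eqref{eq:standing}. The covariance $P$ given by $P\phi_j=p_j\phi_j$ has finite trace in $\dom(A)$. It is invariant under $e^{At}$, and its Kalman gain equals $B$, so it solves the Riccati equation and is stationary. Consequently (i) and (ii) hold both for $P_0=P$ and for $P_0=0$, and all results of Section~\ref{sec:conv} apply.

\begin{lma}\label{lma:alias}
Assume \eqref{eq:modal}, \eqref{eq:modal2} and $P_0=0$. Let $\tau=h\mathbb N$ and $\delta_j(h):=|\sin(\omega_jh/2)|/|\omega_jh/2|$. Then
\begin{equation}\label{eq:alias}
\liminf_{n\to\infty}\E\norm{z(nh)-\hat z_\tau(nh)}_{\sX}^2\ge\frac29\sum_j\frac{p_j}{\delta_j(h)},
\end{equation}
where $1/0=\infty$. If the series diverges, then $\err_\tau(nh)\to\infty$.
\end{lma}

\begin{proof}
Fix $j$. The estimate of the $j$th coordinate of $z(nh)$ has the form $\int_0^{nh}v(nh-t)\,dy(t)$, with a complex step function $v$ on the grid $h\mathbb N$. Its mean square error is $\int_0^{nh}(|v|^2+|\beta|^2)\,dt$, where
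\begin{equation}\label{eq:beta}
\beta(t)=p_jc_je^{i\omega_jt}-(G*v)(t),\qquad G(t):=Ce^{At}B=\sum_lg_le^{i\omega_lt}.
\end{equation}
Let $E_j$ be the lower limit of this error as $n\to\infty$, and suppose that it is finite. By weak compactness, there is a step function $v\in L^2(0,\infty)$ such that $\norm v_2^2+\norm\beta_2^2\le E_j$, with $\beta$ given by \eqref{eq:beta}.

Take any $\delta\in(0,1]$ with $\delta\ge\delta_j(h)$, and put $\alpha:=g_j\delta$ and $s:=\alpha+i\omega_j$. The projection of $t\mapsto e^{-st}$ onto the step functions has squared norm
\begin{align*}
\frac{|1-e^{-sh}|^2}{h|s|^2(1-e^{-2\alpha h})}
&=\frac1{h|s|^2}\Big(\tanh\frac{\alpha h}2+\frac{2\sin^2(\omega_jh/2)}{\sinh\alpha h}\Big)\\
&\le\frac1{2\alpha}\Big(\frac{\alpha^2}{\omega_j^2}+\delta_j(h)^2\Big)\le\frac{\delta^2}\alpha .
\end{align*}
So the Laplace transform of $v$ at $s$ has modulus at most $\delta\norm v_2/\sqrt\alpha$. By \eqref{eq:modal2}, that of $G$ has modulus at most $g_j/\alpha+1\le2/\delta$. Transforming \eqref{eq:beta} therefore gives
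\[
\frac{p_jc_j}\alpha\le\frac{\norm\beta_2}{\sqrt{2\alpha}}+\frac{2\norm v_2}{\sqrt\alpha}\le\Big(\frac{9E_j}{2\alpha}\Big)^{1/2},
\]
that is, $E_j\ge2p_j/(9\delta)$. Let $\delta\downarrow\delta_j(h)$ and sum over $j$ by Fatou's lemma to get \eqref{eq:alias}. The last claim follows because $\err_\tau$ is the difference of the mean square errors of the two filters, and that of the continuous-time filter is at most $\sum_jp_j$.
\end{proof}

\begin{thm}\label{thm:periodic}
There is a system \eqref{eq:system} with scalar input and output, a skew-adjoint $A$ with compact resolvent, a bounded $C$, $B\in\bigcap_m\dom(A^m)$, and $P_0=0$, such that
\[
\sup_T\E\norm{z(T)-\hat z(T)}^2_{\dom(A^m)}<\infty\qquad\text{for every }m,
\]
but $\err_{h\mathbb N}(nh)\to\infty$ as $n\to\infty$, for every $h>0$.
\end{thm}

\begin{proof}
For $N\ge1$ let $m_N:=\lceil\exp(4^N)\rceil$. As positive frequencies take the numbers $N+l/m_N$ with $0\le l<m_N$, and give those in $[N,N+1)$ the weight $p_j=2^{-N}/m_N$. Then $\sum_jp_j\omega_j^{2m}<\infty$ for every $m$.

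Choose $c_j\le2^{-|j|}$ so small that $g_j$ is at most $2^{-|j|-1}$ times the distance from $\omega_j$ to the other frequencies. Then \eqref{eq:modal2} holds, $C$ is bounded, and $B\in\bigcap_m\dom(A^m)$. The Kalman--Bucy error covariance is at most $P$, which gives the first claim.

Fix $h>0$. For infinitely many $N$, the interval $[N,N+1)$ contains a multiple $\omega$ of $2\pi/h$. We have $\delta_j(h)\le|\omega_j-\omega|$, and among the frequencies in this interval, the $l$th nearest to $\omega$ is within $l/m_N$ of it. These frequencies contribute at least
\[
2^{-N}\sum_{l=1}^{m_N}\frac1l\ge2^{-N}\log m_N\ge2^N
\]
to the series in \eqref{eq:alias}. So the series diverges.
\end{proof}

The frequencies above are very densely spaced. For a string, the same failure occurs for a topologically generic period.

\begin{exm}
Consider a string that starts from rest and is observed through the velocity of its free end:
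\[
\begin{cases}
v_{tt}(\xi,t)=v_{\xi\xi}(\xi,t)+b(\xi)\dot u(t),\qquad\xi\in(0,1),\\
v(0,t)=v_\xi(1,t)=0,\\
dy(t)=v_t(1,t)\,dt+dw(t).
\end{cases}
\]
For $j\ge1$ let $\omega_j=\pi(j-\frac12)$ and $\psi_j(\xi)=(-1)^{j-1}\sin\omega_j\xi$, and take $b=\sum_{j\ge1}2^{1-j}\psi_j$. In the energy space, this system has the form \eqref{eq:modal} with $\phi_{\pm j}=(\psi_j/(\pm i\omega_j),\psi_j)$, $c_j=1$ and $p_j=2^{-|j|}$. The observation operator is unbounded, and \eqref{eq:modal2} holds.

The series in \eqref{eq:alias} is lower semicontinuous in $h$, and it is infinite at all $h=4m/(2j-1)$ with $m,j\ge1$. So the periodically sampled filter diverges for all $h$ in a dense $G_\delta$ subset of $(0,\infty)$. By Theorem~\ref{thm:main}(b), for all small $h$ the discrepancy becomes $O(h^2)$, uniformly in time, if the sampling intervals are allowed to vary by one per cent.
\end{exm}

\section{Discussion}

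The long time question of \cite{A2} has different answers for periodic and aperiodic sampling. Periodic sampling may lose an unbounded amount of accuracy, however short the period. Under assumptions (i) and (ii), this loss can always be avoided at essentially the same sampling rate. In the setting of Theorem~\ref{thm:sharp}, the loss that remains is, to leading order, the error of approximating the filter kernel by a step function in $L^2$.

Some limitations should be noted. The schedules depend on the model, although not on the horizon or on the observed data. The nearly periodic schedule is obtained nonconstructively and with a large absolute constant, whereas for the explicit rule we have not shown a positive lower bound on the gaps. Assumption (ii) is used only through Lemma~\ref{lma:kernel}, which needs some condition on $P_0$. Indeed, if $B=0$ and $x$ is a random multiple of a fixed $\xi\in\dom(A)$, then $k_T$ has the regularity of $Ce^{As}\xi$, which need not belong to $H^1$. Finally, as in \cite{A1,A2}, the dynamics are assumed to be integrated exactly between the samples.

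\end{document}
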